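# How wrong can a matrix completion be when the rank is overestimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of wrong entries in a completion of overestimated rank. Consider a generic $n_1\times n_2$ matrix of rank $r$, $n_1\le n_2$, whose entries are sampled independently with probability $p\le 1/2$. A completion of rank $r+k$, $k\ge1$, is never unique [2]. We show that if $pn_1$ is at least a constant multiple of $r$, then with high probability every such completion is exact on all but $O(kn_2/p)$ entries. This bound involves the excess rank $k$ but not the true rank. When $pn_1/(r+k)\to\infty$, we find the exact asymptotics of the worst-case error and of the dimension of the set of completions.

**Keywords:** Low-rank matrix completion; Overestimated rank; Matrix rigidity

## 1. Introduction

When a subspace is fitted to incomplete data, its dimension is rarely known. One may only have an upper bound on it [3], or one may use a common dimension for several clusters whose true dimensions differ. A matrix $\mathbf U\in\mathbb R^{n_1\times n_2}$ of rank $r$ is then completed to a matrix of rank $r+k$. Conditions for uniqueness when $k=0$ are well studied [11]. For $k\ge1$, there are guarantees for the outputs of particular algorithms [4,9]. There are also generalization bounds that apply to all solutions [7,13], and these grow with the total rank $r+k$.

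In [2], Ashraphijuo and Wang study the clustering of subspaces of different dimensions. Their analysis uses the fact that a completion of non-minimal rank always comes with infinitely many others of the same rank. This raises a question that is not addressed there: how many entries can these other completions get wrong? The best bound we know follows from counting zero patterns [12], in the manner of [13], and is
$$O\!\left(\frac{(r+k)n_2}{p}\log\frac{2n_1}{r+k}\right),\tag{1}$$
where $p$ is the sampling probability and $r+k\le n_1\le n_2$.

In this paper, we replace (1) by $O(kn_2/p)$ for generic $\mathbf U$, assuming only a constant multiple of $r$ samples per column (Theorem 3.6). We then find the sharp constant when $pn_1/(r+k)$ is large (Theorem 3.7). For example, if $p$ is small, the worst completion of rank $r+1$ has about $n_2/(ep)$ wrong entries, whatever the value of $r$. The main idea is to separate the rows and columns with few errors from those with many. Genericity forces the error on the former to have rank $O(k)$, and the error on the latter is governed by an extremal problem on the span of a random set of vectors.

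## 2. Background

Let $1\le r\le n_1\le n_2$ and $\mathbf U=\mathbf A\mathbf B$, where $\mathbf A\in\mathbb R^{n_1\times r}$ and $\mathbf B\in\mathbb R^{r\times n_2}$. We call $\mathbf U$ *generic* if $\mathbf A$ and $\mathbf B^\top$ satisfy the conclusion of Lemma 3.1 below. This excludes a set of measure zero. Throughout, $\mathbf U$ is fixed and generic.

Each entry is sampled independently with probability $0<p\le1/2$. Put
$$l=pn_1,\qquad \mu=\frac{1-p}{p},$$
so that $l$ is the expected number of samples per column and $1\le 1/(2p)\le\mu\le1/p$. We write $[n]=\{1,\dots,n\}$, and $\|\mathbf Z\|_0$ is the number of nonzero entries of $\mathbf Z$. The submatrix with rows $I$ and columns $J$ is $\mathbf Z_{IJ}$. Similarly, $\mathbf A_I$ consists of rows of $\mathbf A$, and $\mathbf B_J$ of columns of $\mathbf B$. A bar denotes the complement of a set.

**Definition 2.1.** A *completion* is a real matrix that agrees with $\mathbf U$ on the sampled entries. Let $\mathcal C_k$ be the set of completions of rank at most $r+k$, and let
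$$E_k=\max_{\mathbf X\in\mathcal C_k}\|\mathbf X-\mathbf U\|_0 .$$

In this notation, Lemma 3.3 of [2] gives the following.

**Lemma 2.1** ([2]). *If $k\ge1$ and there is a completion of rank $r+k$, then there are infinitely many.*

To obtain (1), write $\mathbf X$ as a product of two factors. The entries of $\mathbf X-\mathbf U$ are then quadratic in $D=(r+k)(n_1+n_2)$ variables, so this matrix has at most $\binom{2n_1n_2+D}{D}$ possible supports [12]. A support of size $s$ avoids the samples with probability $(1-p)^s$, and a union bound gives (1).

Our answer is expressed through the numbers
$$\Gamma_k=\max_{a\in\{1,2,\dots\}}\ a(1-p)\Pr\big(\mathrm{Bin}(a-1,p)<k\big).\tag{2}$$
In particular, $\Gamma_0=0$. We will use Bézout's inequality in the following form.

**Theorem 2.2** ([6, Section I.7]). *Let $\mathcal V$ be an irreducible complex affine or projective variety. Let $g$ be a polynomial of degree at most $d$, homogeneous in the projective case, that does not vanish identically on $\mathcal V$. Then the irreducible components of $\mathcal V\cap\{g=0\}$, if any, have dimension $\dim\mathcal V-1$, and their degrees sum to at most $d\deg\mathcal V$.*

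## 3. Main results

We need five lemmas. The first two are deterministic and describe the matrices of rank at most $r+k$ that agree with $\mathbf U$ on most entries. We begin with a dimension count of the kind used by Valiant [14] for matrix rigidity.

**Lemma 3.1.** *For almost every $\mathbf A\in\mathbb R^{n\times r}$, the following holds for all $I\subseteq[n]$ with $m=|I|\ge r$. The matrix $\mathbf A_I$ has rank $r$, and every $\mathbf P\in\mathbb R^{m\times\rho}$ satisfies*
$$d\,(m-r-\rho)\le\|\mathbf P\|_0,$$
*where $d$ is the dimension of the intersection of the column spaces of $\mathbf A_I$ and $\mathbf P$.*

**Proof.** The rank statement is clear. Suppose the inequality fails. The vectors $x$ for which $\mathbf A_Ix$ lies in the column space of $\mathbf P$ form a $d$-dimensional space. Taking an echelon basis of it, we can split $\mathbf A_I$ into $d$ columns $\mathbf A'$ and $r-d$ columns $\mathbf A''$ with $\mathbf A'=\mathbf A''\mathbf Y+\mathbf P\mathbf Y'$ for some $\mathbf Y,\mathbf Y'$.

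Fix this splitting and the support of $\mathbf P$. Then $\mathbf A_I$ lies in the image of a polynomial map in
$$m(r-d)+(r-d)d+\rho d+\|\mathbf P\|_0<mr$$
variables. This image has measure zero, and there are only countably many choices of the discrete data. □

The next proof combines this with the rank inequality for a sum of matrices [10]. The idea of describing a sparse low-rank matrix by sparse row and column bases comes from work on the minrank of random graphs [1,5].

**Lemma 3.2.** *Let $k\ge1$, $r+k\le n_1/12$ and $0<\delta\le1/16$. Let $\mathbf X$ be a real matrix of rank at most $r+k$, and put $\mathbf Z=\mathbf X-\mathbf U$. Let $I$ be the set of rows of $\mathbf Z$ with at most $\delta n_2$ nonzero entries, and $J$ the set of columns with at most $\delta n_1$. If $|I|\ge n_1/2$ and $|J|\ge n_2/2$, then we can write*
$$\mathbf Z_{IJ}=\mathbf P\mathbf M\mathbf Q,\qquad 
\mathbf Z_{\bar IJ}=\mathbf F\begin{bmatrix}\mathbf B_J\\ \mathbf Q\end{bmatrix}+\mathbf G\mathbf W,\qquad 
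\mathbf Z_{I\bar J}=[\mathbf A_I\ \ \mathbf P]\,\mathbf F'+\mathbf W'\mathbf G',\tag{3}$$
*where*

*(i) $\mathbf P$ has $2k$ columns, each with at most $\delta n_1$ nonzero entries, and $\mathbf Q$ has $2k$ rows, each with at most $\delta n_2$ nonzero entries;*

*(ii) $\mathbf W$ has $t_1$ rows and $\mathbf W'$ has $t_2$ columns, with $t_1+t_2=k$;*

*(iii) each nonzero row of $\mathbf W$ is a row of $\mathbf Z_{[n_1]J}$, and each nonzero column of $\mathbf W'$ is a column of $\mathbf Z_{I[n_2]}$.*

**Proof.** Let $\rho=\operatorname{rank}\mathbf Z_{IJ}\le2r+k$, so that $r+\rho\le n_1/4$. Let $\mathbf P$ consist of $\rho$ independent columns of $\mathbf Z_{IJ}$, and $\mathbf Q$ of $\rho$ independent rows. Then $\mathbf Z_{IJ}=\mathbf P\mathbf M\mathbf Q$ with $\mathbf M$ invertible.

Lemma 3.1 gives $dn_1/4\le\rho\delta n_1$. Hence $[\mathbf A_I\ \mathbf P]$ has rank at least $r+\rho-4\delta\rho$, and the same holds for $[\mathbf B_J^\top\ \mathbf Q^\top]$. Apply Sylvester's rank inequality to
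$$\mathbf X_{IJ}=[\mathbf A_I\ \ \mathbf P]\begin{bmatrix}\mathbf B_J\\ \mathbf M\mathbf Q\end{bmatrix}.$$
It shows that $s=\operatorname{rank}\mathbf X_{IJ}$ satisfies $s\ge r+\rho-8\delta\rho\ge r+\rho/2$. Therefore $s\ge r$ and $\rho\le2k$.

Put $t_1=\operatorname{rank}\mathbf X_{[n_1]J}-s$ and $t_2=\operatorname{rank}\mathbf X_{I[n_2]}-s$. Frobenius' rank inequality gives $s+t_1+t_2\le\operatorname{rank}\mathbf X$, so $t_1+t_2\le k$.

The row space of $\mathbf X_{[n_1]J}$ is spanned by the rows of $\mathbf X_{IJ}$ and $t_1$ further rows. Let $\mathbf W$ consist of the corresponding rows of $\mathbf Z_{[n_1]J}$. Corresponding rows of $\mathbf X_{[n_1]J}$ and $\mathbf Z_{[n_1]J}$ differ by a vector in the row space of $\mathbf B_J$. Hence every row of $\mathbf Z_{\bar IJ}$ is a combination of the rows of $\mathbf B_J$, $\mathbf Q$ and $\mathbf W$. This is the second formula in (3), and the third is symmetric. Padding with zero rows and columns gives the stated sizes. □

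Next we explain the constant (2). The sampling lemma of Karger, Klein and Tarjan [8], whose proof applies to any matroid, bounds the expectation below by $t/p$. We need its exact maximum.

**Lemma 3.3.** *Let $\mathbf G$ be a matrix of rank at most $t$ over any field, and sample its rows independently with probability $p$. The expected number of rows outside the span of the sampled rows is at most $\Gamma_t$. For $t\ge1$, equality holds for a real matrix with $t$ columns and at most $t/p$ rows. Moreover, for $t,t'\ge1$,*
$$\Gamma_t+\Gamma_{t'}\le\Gamma_{t+t'},\qquad \frac{t\mu}{4}\le\Gamma_t\le t\mu,\qquad \Gamma_t\ge(1-t^{-1/3})^2\,t\mu .\tag{4}$$

**Proof.** Let $\phi_j(a)=a(1-p)\Pr(\mathrm{Bin}(a-1,p)=j-1)$, so that $\Gamma_t=\max_a\sum_{j\le t}\phi_j(a)$. For $a\ge j$,
$$\frac{\phi_j(a+1)}{\phi_j(a)}=\frac{(a+1)(1-p)}{a+1-j}.$$
Thus $\phi_j$ is nondecreasing up to $m_j=\lfloor j/p\rfloor$ and nonincreasing afterwards. In particular, the maximum defining $\Gamma_t$ is attained at some $a\le t/p$, which gives $\Gamma_t\le t\mu$.

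Since $\Gamma_t$ is nondecreasing in $t$, we may assume $\operatorname{rank}\mathbf G=t\ge1$. Give the rows independent exponential arrival times of rate one, and sample those that arrive by time $\tau=-\log(1-p)$. The span of the arrived rows is a Markov chain that jumps at times $T_1<\dots<T_t$; put $T_0=0$.

Condition on the sequence of spans visited, and let $\lambda_j$ be the number of rows outside the span just before $T_j$. Then $\lambda_1>\dots>\lambda_t\ge1$, and the increments $T_j-T_{j-1}$ are independent exponentials of rates $\lambda_j$. The conditional expectation to be bounded is
$$\sum_{j=1}^t\lambda_j\Pr(T_{j-1}\le\tau<T_j)=\sum_{j=1}^t f_j(\tau),\tag{5}$$
where $f_j$ is the conditional density of $T_j$.

For $a\ge j$, let $\Lambda_{j,a}$ be the law of a sum of independent exponentials of rates $a,a-1,\dots,a-j+1$. This is the law of the $j$th smallest of $a$ independent exponentials of rate one, so its density at $\tau$ is $\phi_j(a)$.

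We claim that for an integer $1\le\lambda\le a-j$, the convolution $\Lambda_{j,a}*\mathrm{Exp}(\lambda)$ is a mixture of the laws $\Lambda_{j+1,a'}$ with $\lambda+j\le a'\le a$. If $\lambda=a-j$, it equals $\Lambda_{j+1,a}$. Otherwise, write $1/(a-j)=\theta/\lambda+(1-\theta)/a$ with $0<\theta<1$. Then
$$1+\frac{x}{a-j}=\theta\Big(1+\frac x\lambda\Big)+(1-\theta)\Big(1+\frac xa\Big).$$
Dividing by $(1+x/\lambda)\prod_{i=0}^j(1+x/(a-i))$ and comparing Laplace transforms gives
$$\Lambda_{j,a}*\mathrm{Exp}(\lambda)=\theta\,\Lambda_{j+1,a}+(1-\theta)\,\Lambda_{j,a-1}*\mathrm{Exp}(\lambda),$$
a form of the classical knot-insertion identity for divided differences. The claim follows by induction on $a$.

Start from $a_1=\lambda_1$ and apply the claim repeatedly, using $\lambda_{j+1}\le\lambda_j-1$. We obtain random integers $a_1\ge\dots\ge a_t$ with $a_j\ge\lambda_j+j-1$ such that the law of $T_j$ is $\mathbb E\,\Lambda_{j,a_j}$. Hence (5) equals $\mathbb E\sum_j\phi_j(a_j)$.

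The sequence $a_j$ is nonincreasing and the sequence $m_j$ is nondecreasing. Therefore the closed intervals with endpoints $a_j$ and $m_j$ meet pairwise, and so they contain a common integer $a^*$. By unimodality,
$$\sum_j\phi_j(a_j)\le\sum_j\phi_j(a^*)\le\Gamma_t .$$
This proves the upper bound.

For equality, take a maximizing $a$ and a generic real $a\times t$ matrix. A row lies outside the span exactly when it is not sampled and fewer than $t$ other rows are.

Applying the upper bound to the block-diagonal sum of two such matrices gives the first inequality in (4). Taking $a=\lceil1/p\rceil$ gives $\Gamma_1\ge\mu(1-p)^{1/p}\ge\mu/4$, so $\Gamma_t\ge t\mu/4$. Finally, for $t\ge2$, take $a=\lceil(t-t^{2/3})/p\rceil$. Chebyshev's inequality gives $\Pr(\mathrm{Bin}(a-1,p)\ge t)\le t^{-1/3}$, which proves the last inequality. □

The next lemma replaces the counting of zero patterns and loses no logarithmic factor. It combines the sequential exposure used in [8] with Theorem 2.2.

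**Lemma 3.4.** *For each $0<\eta\le1$ there is a constant $C(\eta)$ with the following property. Let $g_1,\dots,g_T$ be polynomials of degree at most three in $\xi\in\mathbb C^D$ and at most one in $w\in\mathbb C^N$. Sample them independently with probability $p$, and let $u>0$. With probability at least $1-e^{-u}$, at every common zero of the sampled polynomials, the number of nonzero $g_i$ is at most*
$$(1+\eta)\mu N+C(\eta)\mu(D+u).$$

**Proof.** Put $\sigma=\eta/6$. First consider $T$ linear forms on an irreducible projective variety of dimension $m$ and degree $\Delta$, and an integer $s\ge0$. Consider the event that at some point of the variety, all sampled forms vanish and at least $s$ forms do not. We claim that its probability is at most
$$\Delta(1-\sigma)^{-m}(1+\sigma/\mu)^{-s}.\tag{6}$$

This is trivial if $s=0$ or $T=0$, and we use induction on $T$. If the first form vanishes identically on the variety, discard it. Otherwise there are two cases. If it is sampled, the point lies on a component of the hyperplane section, and Theorem 2.2 applies. If it is not sampled, at least $s-1$ of the remaining forms are nonzero at the point. Hence the probability is at most (6) multiplied by
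$$p(1-\sigma)+(1-p)(1+\sigma/\mu)=1 .$$

Now embed $\mathbb P^D\times\mathbb P^N$ by the forms of bidegree $(3,1)$. After homogenization, the $g_i$ become linear forms. The image has Hilbert polynomial $\binom{3x+D}{D}\binom{x+N}{N}$, so $m=D+N$ and $\Delta=3^D\binom mD$. Since $\binom mD\sigma^{2D}\le(1+\sigma^2)^m$, we have
$$\log\Delta\le\sigma^2m+D\log(3/\sigma^2).$$
Also $-\log(1-\sigma)\le\sigma/(1-\sigma)$ and $\log(1+\sigma/\mu)\ge\sigma/((1+\sigma)\mu)$. Thus (6) is at most $e^{-u}$ whenever
$$s\ge(1+\sigma)\mu\left[\Big(\frac1{1-\sigma}+\sigma\Big)(D+N)+\frac{D\log(3/\sigma^2)+u}{\sigma}\right].$$
The coefficient of $\mu N$ is at most $1+6\sigma=1+\eta$. □

When the linear variables are divided among the columns of a matrix, $t$ to each column, the leading term improves from $t\mu$ to $\Gamma_t$ per column.

**Lemma 3.5.** *For each $0<\eta\le1$ there is a constant $C'(\eta)$ with the following property. Let $\mathbf H(\xi)$ and $\mathbf G(\xi)$ be $h\times n$ and $h\times t$ matrices, $t\ge0$, whose entries are polynomials of degree at most three in $\xi\in\mathbb C^D$. Sample the positions of an $h\times n$ matrix independently with probability $p$, and let $u>0$. With probability at least $1-e^{-u}$, every matrix*
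$$\mathbf Y=\mathbf H(\xi)+\mathbf G(\xi)\mathbf W,\qquad \xi\in\mathbb C^D,\quad \mathbf W\in\mathbb C^{t\times n},$$
*that vanishes at the sampled positions satisfies*
$$\|\mathbf Y\|_0\le(1+\eta)\Gamma_tn+C'(\eta)\mu(D+u).$$

**Proof.** If $t=0$, or if $t$ exceeds a threshold depending only on $\eta$, this follows from (4) and Lemma 3.4, applied with $N=tn$ and $\eta/2$. It therefore suffices to treat each fixed $t\ge1$, with a constant that may depend on $t$. Put
$$b=t+1,\qquad \sigma=\frac{\eta}{148\cdot4^b},\qquad\theta=\frac\sigma\mu,\qquad\alpha=\frac{12b}{\sigma^2}.$$
Let $y_j$ and $w_j$ denote the columns of $\mathbf Y$ and $\mathbf W$.

*Step 1: exposing one column.* Fix an irreducible variety $\mathcal V\subseteq\mathbb C^D$ and a column $j$, with sampled rows $\omega$. Let $\mathbf K$ be the $h\times b$ matrix obtained by appending the $j$th column of $\mathbf H$ to $\mathbf G$. Thus $y_j=\mathbf K(\xi)\binom{w_j}{1}$.

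We process the rows $i=1,\dots,h$ in order and maintain a list of triples $(\mathcal V',\pi,s)$, starting from $(\mathcal V,\emptyset,0)$. At row $i$, a triple is left unchanged if all minors of order $|\pi|+1$ of $\mathbf K_{\pi\cup\{i\}}$ vanish on $\mathcal V'$. This includes the case $|\pi|=b$. Otherwise, let $g$ be the first such minor that does not vanish identically on $\mathcal V'$, and proceed as follows.

- If $i\notin\omega$, replace the triple by $(\mathcal V',\pi,s+1)$.
- If $i\in\omega$, replace it by $(\mathcal V',\pi\cup\{i\},s)$ together with the triples $(\mathcal V'',\pi,s)$, where $\mathcal V''$ ranges over the components of $\mathcal V'\cap\{g=0\}$.

Say that a triple *covers* $\xi$ if $\xi\in\mathcal V'$, the rows of $\mathbf K_\pi(\xi)$ are independent, and they span all but at most $s$ of the processed rows of $\mathbf K(\xi)$. Every $\xi\in\mathcal V$ remains covered throughout. Only the second replacement needs checking. There, either the rows of $\mathbf K_{\pi\cup\{i\}}(\xi)$ are independent, or row $i$ is spanned by $\mathbf K_\pi(\xi)$ and $g(\xi)=0$.

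Since $\pi\subseteq\omega$, if a final triple covers $\xi$ and $y_j$ vanishes on $\omega$, then $\|y_j\|_0\le s$.

Give a triple the weight
$$\deg\mathcal V'\cdot(12b)^{\dim\mathcal V'}\,4^{b-|\pi|}\Big(1+\frac1{2\mu}\Big)^s .$$
Since $\deg g\le3b$, Theorem 2.2 shows that a replacement multiplies the weight, in expectation, by at most $p(\frac14+\frac14)+(1-p)(1+\frac1{2\mu})=1$. As $1+1/(2\mu)\ge e^{1/(3\mu)}$, the final list satisfies
$$\mathbb E\sum\deg\mathcal V'\cdot(12b)^{\dim\mathcal V'}e^{s/(3\mu)}\le4^b\deg\mathcal V\cdot(12b)^{\dim\mathcal V}.\tag{7}$$

Exactly one final triple $(\mathcal V,\pi_0,s_0)$ has variety $\mathcal V$; call it *principal*. All others have smaller dimension. Writing $\sum'$ for the sum over these others, (7) gives
$$\mathbb E\sum{}'\,e^{\theta s}\deg\mathcal V'\cdot\alpha^{\dim\mathcal V'}\le4^b\sigma^2\deg\mathcal V\cdot\alpha^{\dim\mathcal V}.\tag{8}$$

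*Step 2: the principal triple.* Work over the function field of $\mathcal V$. The set $\pi_0$ indexes a basis of the rows of $\mathbf K_\omega$. Let $\nu$ be the number of rows of $\mathbf K$ outside their span. Then $\nu\le s_0$, so (7) gives $\mathbb E\,e^{\nu/(3\mu)}\le4^b$.

Call $\omega$ *consistent* if $\mathbf K_\omega$ and $\mathbf G_\omega$ have the same rank over this field. Let $\chi$ be the indicator of consistency, and put $q=\Pr(\chi=0)$. Ranks cannot increase under evaluation at a point of $\mathcal V$, and the rank of $\mathbf K_\omega$ is preserved at the points covered by the principal triple. Hence, if that triple covers $\xi$ and $y_j$ vanishes on $\omega$, then $\chi=1$ and $\|y_j\|_0\le\nu$.

Suppose $\omega$ is consistent and row $i$ is counted by $\nu$. Then either row $i$ of $\mathbf G$ lies outside the row span of $\mathbf G_\omega$, or $\omega\cup\{i\}$ is inconsistent. By Lemma 3.3, the first kind contributes at most $\Gamma_t$ in expectation.

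For the second kind, note that the outcome $\omega$ is $\mu$ times as likely as the outcome $\omega\cup\{i\}$. An inconsistent set contains an inconsistent subset of size at most $b$, namely a row basis. So it has at most $b$ elements whose removal makes it consistent. Therefore
$$\mathbb E[\chi\nu]\le\Gamma_t+\mu bq .$$

For $x\ge0$ and $\sigma\le1/6$, Taylor's formula gives $e^{\sigma x}\le1+\sigma x+36\sigma^2e^{x/3}$. Taking $x=\nu/\mu$ and using $\sigma b\le1$, we obtain
$$\mathbb E[\chi e^{\theta\nu}]\le1-q+\theta(\Gamma_t+\mu bq)+36\cdot4^b\sigma^2\le1+\theta\Gamma_t+36\cdot4^b\sigma^2.\tag{9}$$

*Step 3: all columns.* Let $\Phi_j(\mathcal V)$ be the maximum of $\exp(\theta\sum_{i\ge j}\|y_i\|_0)$ over $\xi\in\mathcal V$ and $w_j,\dots,w_n$ for which $y_j,\dots,y_n$ vanish at their sampled positions. Set it to zero if there is no such choice, and set $\Phi_{n+1}=1$. Steps 1 and 2 give
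$$\Phi_j(\mathcal V)\le\chi e^{\theta\nu}\,\Phi_{j+1}(\mathcal V)+\sum{}'\,e^{\theta s}\,\Phi_{j+1}(\mathcal V').$$
The samples in later columns are independent of $\omega$. By (8), (9) and backward induction on $j$, for every $\mathcal V$,
$$\mathbb E\,\Phi_j(\mathcal V)\le\deg\mathcal V\cdot\alpha^{\dim\mathcal V}\beta^{\,n+1-j},\qquad \beta=1+\theta\Gamma_t+37\cdot4^b\sigma^2 .$$
By (4), $\beta=1+\theta(\Gamma_t+\eta\mu/4)\le e^{\theta(1+\eta)\Gamma_t}$. Markov's inequality for $\Phi_1(\mathbb C^D)$ now shows that, with probability at least $1-e^{-u}$, every $\mathbf Y$ as in the statement satisfies
$$\|\mathbf Y\|_0\le(1+\eta)\Gamma_tn+\frac\mu\sigma(D\log\alpha+u).\qquad\square$$

We can now bound the error for all values of the excess rank at once.

**Theorem 3.6.** *There is an absolute constant $C_0\ge1$ such that if $l\ge C_0r$, then with probability at least $1-e^{-n_2}$,*
$$E_k\le C_0\,\frac{kn_2}{p}\qquad\text{for all }k\ge1 .$$

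**Proof.** Let $C_1=C(1)$ be the constant of Lemma 3.4, which we use with $N=0$. Let $L\ge12$ be a sufficiently large absolute constant, and put $C_0=\max\{2L,24C_1\}$. Fix $k$ and let $R=r+k$.

If $l<LR$, then $l\ge2Lr$ gives $l<2Lk$. In this case $E_k\le n_1n_2=ln_2/p\le C_0kn_2/p$. Assume from now on that $l\ge LR$.

We first obtain a bound in terms of $R$. Write $\mathbf X\in\mathcal C_k$ as a product of two factors, which together have at most $2Rn_2$ entries. Apply Lemma 3.4 to the entries of $\mathbf X-\mathbf U$ with $u=3kn_2$. Except with probability $e^{-3kn_2}$, every $\mathbf X\in\mathcal C_k$ satisfies
$$z:=\|\mathbf X-\mathbf U\|_0\le\frac{5C_1Rn_2}{p}\le\frac{5C_1}{L}\,n_1n_2 .$$
Define $I,J$ as in Lemma 3.2 with $\delta=1/16$. Then $h=|\bar I|\le16z/n_2$ and $h'=|\bar J|\le16z/n_1$. For large $L$, Lemma 3.2 applies and $hh'\le256z^2/(n_1n_2)\le z/4$.

We now improve this bound using (3). Pad $\mathbf W$ to $k$ rows and $\mathbf W'$ to $k$ columns. For fixed $I,J$, the entries of the three blocks in (3) are fixed polynomials of degree at most three, in at most $7kn_2+3R(h+h')$ variables. Apply Lemma 3.4 with $u=5kn_2$ to each of the at most $4^{n_2}$ pairs $(I,J)$. Except with a further probability $e^{-3kn_2}$, every $\mathbf X\in\mathcal C_k$ satisfies
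$$z\le\frac{C_1}{p}\big(12kn_2+3R(h+h')\big)+hh'\le\frac{12C_1kn_2}{p}+\frac{96C_1}{L}\,z+\frac z4 .$$
For large $L$, this gives $z\le24C_1kn_2/p$. Finally, $\sum_{k\ge1}2e^{-3kn_2}\le e^{-n_2}$. □

The following theorem determines the constant. It is uniform in $r$, $k$, $p$ and the aspect ratio.

**Theorem 3.7.** *For each $0<\epsilon<1$ there are $C_\epsilon,c_\epsilon>0$ such that if $k\ge1$ and $l\ge C_\epsilon(r+k)$, then with probability at least $1-5e^{-c_\epsilon n_2}$,*
$$(1-\epsilon)\,\Gamma_kn_2\le E_k\le(1+\epsilon)\,\Gamma_kn_2 .$$

**Proof.** *Lower bound.* Take the extremal $a\times k$ matrix $\mathbf G$ of Lemma 3.3, where $a\le k/p\le n_1$, and extend it to $n_1$ rows by zeros. For each column $j$, choose $w_j\in\mathbb R^k$ that is annihilated by the rows of $\mathbf G$ sampled in that column and by no row outside their span. This is possible because a real vector space is not a finite union of proper subspaces.

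Then $\mathbf U+\mathbf G[w_1\cdots w_{n_2}]$ belongs to $\mathcal C_k$. Its numbers of errors in the different columns are independent, lie in $[0,k/p]$, and have mean $\Gamma_k\ge k/(8p)$. By Hoeffding's inequality, the lower bound fails with probability at most $e^{-\epsilon^2n_2/32}$.

*Upper bound.* Put $\eta=\epsilon/2$ and $R=r+k$. Choose $0<\delta\le1/16$ so small that $\kappa=\delta\log(e/\delta)$ satisfies
$$48C'(\eta)\kappa+2C_0\delta\le\epsilon/8,\tag{10}$$
and take $C_\epsilon=C_0/\delta^3$. Assume that the conclusion of Theorem 3.6 holds.

Let $\mathbf X\in\mathcal C_k$, and define $z,I,J,h,h'$ as in the previous proof, with the present $\delta$. Then $z\le C_0kn_2/p\le\delta^3(k/R)n_1n_2$. Since $h\le z/(\delta n_2)$ and $h'\le z/(\delta n_1)$,
$$h\le\frac{\delta^2kn_1}{R},\qquad h'\le\frac{\delta^2kn_2}{R},\qquad hh'\le\delta z\le2C_0\delta k\mu n_2 .\tag{11}$$
In particular, Lemma 3.2 applies.

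Define the *type* of a representation (3) to consist of $t_1$, the sets $\bar I,\bar J$, and the supports of the columns of $\mathbf P$ and the rows of $\mathbf Q$. We only consider types that obey the first two bounds in (11). Each of these $4k+2$ sets is a subset of $[n_2]$ of size at most $\delta n_2$, so it has at most $e^{\kappa n_2}$ possible values. Since $\delta n_2\ge1$, there are at most $k+1\le e^{\kappa kn_2}$ values of $t_1$. Hence there are at most $e^{7\kappa kn_2}$ types.

For each type, apply Lemma 3.5 three times, with $u=8\kappa kn_2$:

- to $\mathbf Z_{IJ}$, with $t=0$ and $\xi=(\mathbf P,\mathbf M,\mathbf Q)$;
- to $\mathbf Z_{\bar IJ}$, with $t=t_1$ and $\xi=(\mathbf F,\mathbf G,\mathbf Q)$;
- to $\mathbf Z_{I\bar J}^\top$, with $t=t_2$ and $\xi=(\mathbf F',\mathbf G',\mathbf P)$.

Only the entries of $\mathbf P$ and $\mathbf Q$ in the prescribed supports are variables. Thus $\mathbf P$ and $\mathbf Q$ have at most $2\delta kn_2$ variables each, and $\mathbf M$ has $4k^2\le4\delta kn_2$. By (11), each of the pairs $(\mathbf F,\mathbf G)$ and $(\mathbf F',\mathbf G')$ has at most $3\delta^2kn_2$. In all three cases, $D+u\le16\kappa kn_2$.

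Except with probability $3e^{-\kappa kn_2}$, the three conclusions hold for every type. Adding them and the bound on $hh'$ gives
$$z\le(1+\eta)\big(\Gamma_{t_1}n_2+\Gamma_{t_2}n_1\big)+\big(48C'(\eta)\kappa+2C_0\delta\big)k\mu n_2 .$$
By (4), $\Gamma_{t_1}+\Gamma_{t_2}\le\Gamma_k$ and $k\mu\le4\Gamma_k$. Together with (10), this gives $z\le(1+\epsilon)\Gamma_kn_2$. We may take $c_\epsilon=\min\{\kappa,\epsilon^2/32\}$. □

**Remark 3.1.** Suppose the columns of $\mathbf U$ form one cluster in the model of [2], and a subspace of dimension $r+k$ fits all of them. Completing the columns in any way within that subspace gives an element of $\mathcal C_k$. By Theorem 3.6, the fraction of wrong entries is $O(k/l)$, however the subspace was found.

**Remark 3.2.** Genericity cannot simply be dropped. Let $\mathbf U$ have $r$ ones on its diagonal and zeros elsewhere, with $r$ large and $l\ge r$. With high probability, at most $3r/4$ of the ones are sampled. Keep only these, and add the perturbation of rank at most $\lfloor r/4\rfloor$ constructed in the lower bound above. This completion has rank at most $r$, yet it has $\Omega(rn_2/p)$ wrong entries.

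**Remark 3.3.** The constant in Theorem 3.7 can fail when $l/r$ is bounded. Let $n_1=n_2=n$, $k=1$ and $l=3r$, where $p\to0$ and $r/\log n\to\infty$. Consider the first $a=\lfloor0.4/p\rfloor$ columns, with sampled sets $\omega_1,\dots,\omega_a$. Since $1-e^{-0.4}<1/3$, the Chernoff bound shows that, with probability tending to one, each $\omega_j$ meets the union of its predecessors in fewer than $r$ rows.

We can therefore construct $w\in\mathbb R^n$ and distinct $c_1,\dots,c_a\in\mathbb R^r$ with $w=\mathbf Ac_j$ on $\omega_j$. Indeed, at step $j$, the entries of $w$ already fixed impose fewer than $r$ independent conditions on $c_j$. Adding $w-\mathbf Ac_j$ to column $j$ of $\mathbf U$, for each $j\le a$, gives an element of $\mathcal C_1$.

Let $N_j$ be the zero set of $w-\mathbf Ac_j$. Any two of these sets share fewer than $r$ elements, so the Cauchy–Schwarz inequality gives $(\sum_j|N_j|)^2\le n(an+a^2r)=o(a^2n^2)$. Thus $E_1\ge(0.4-o(1))n/p$, whereas $\Gamma_1n\sim n/(ep)$ and $1/e<0.37$.

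The same decomposition gives a quantitative form of Lemma 2.1: it determines the dimension of the real algebraic set $\mathcal C_k$ asymptotically.

**Corollary 3.8.** *For each $0<\epsilon<1$ there are $C_\epsilon,c_\epsilon>0$ such that if $k\ge1$ and $l\ge C_\epsilon(r+k)$, then with probability at least $1-e^{-c_\epsilon n_2}$,*
$$\big|\dim\mathcal C_k-k(1-p)n_2\big|\le\epsilon kn_2 .$$

**Proof.** Put $\delta=\epsilon/16$ and $R=r+k$, and take $C_\epsilon\ge C_0/\delta^3$. Assume that the conclusion of Theorem 3.6 holds, that every row and column has at most $(1-p+\delta)n_2$ missing entries, and that every row has at least $(1-p-\delta)n_2$. By Hoeffding's inequality, this fails with probability at most $e^{-n_2}+3n_2e^{-2\delta^2n_2}$. Since $n_2\ge C_\epsilon$, this is at most $e^{-\delta^2n_2}$ for large $C_\epsilon$.

Changing the missing entries in $k$ fixed rows of $\mathbf U$ arbitrarily gives elements of $\mathcal C_k$. This proves the lower bound.

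For the upper bound, note that (11) holds. Fix a type and the indices of the rows and columns that form $\mathbf W$ and $\mathbf W'$; there are finitely many choices. By Lemma 3.2(iii), $\mathbf W$ and $\mathbf W'$ together have at most $k(1-p+\delta)n_2$ free entries. The matrices $\mathbf P,\mathbf M,\mathbf Q$ have at most $8\delta kn_2$. The block $\mathbf Z_{\bar I\bar J}$ has rank at most $2R$, so its two factors together with $\mathbf F,\mathbf G,\mathbf F',\mathbf G'$ have at most $5R(h+h')\le\delta kn_2$ entries. Hence $\mathcal C_k$ is covered by finitely many polynomial images of spaces of dimension at most $k(1-p+10\delta)n_2$. □

## 4. Numerical evaluation

Fix $k$ and let $p\to0$. The maximizer in (2) satisfies $ap\le k$, so the Poisson approximation gives
$$p\,\Gamma_k\to\gamma_k=\max_{\lambda>0}\ \lambda e^{-\lambda}\sum_{j=0}^{k-1}\frac{\lambda^j}{j!}.$$
In particular, $\gamma_1=1/e$ and $\gamma_2=\varphi^3e^{-\varphi}$, where $\varphi$ is the golden ratio. By (4), $\gamma_k/k\to1$ as $k\to\infty$. The table evaluates this formula; no simulation is involved.

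| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| maximizing $\lambda$ | 1.00 | 1.62 | 2.27 | 2.95 | 3.64 |
| $\gamma_k$ | 0.37 | 0.84 | 1.37 | 1.94 | 2.54 |

Thus, for small $p$ and large $l/(r+k)$, the worst completion is wrong on a fraction of about $\gamma_k/l$ of the entries. This is attained by placing all errors in about $\lambda/p$ rows. For $k=1$, the bound (1) is larger than the true value by a factor of order $r\log(n_1/r)$.

## 5. Conclusions

It was shown in [2] that a completion of non-minimal rank is never unique. For a generic, randomly sampled matrix, we have shown that this ambiguity is governed by the excess rank alone. With a constant multiple of $r$ samples per column, every completion of rank at most $r+k$ has $O(kn_2/p)$ wrong entries. When the number of samples per column is much larger than $r+k$, these completions form a set of dimension $(1+o(1))k(1-p)n_2$, and the worst of them has $(1+o(1))\Gamma_kn_2$ wrong entries. Remark 3.3 shows that the constant can be larger when $l/r$ is bounded, and we have not determined it in that regime.
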